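# A SHORT CONVERGENCE PROOF FOR A MODIFIED PROXIMAL POINT ALGORITHM IN NONSMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebbi, Altwaijry and Xu proposed a strongly convergent modification of the proximal point algorithm for a maximal monotone operator having a zero in a uniformly convex, possibly nonsmooth, Banach space. We give a short proof of their convergence theorem, which needs the proximal parameters only to be unbounded. The proof covers every sequence for which their recursion is defined, that is, for which the sets projected onto are closed and convex. We show that this convexity can fail, and that the theorem becomes false if one then minimizes over the nonconvex set. The same proof applies to a variant of the algorithm that is always defined.

**Key Words and Phrases:** Proximal point algorithm, maximal monotone operator, multivalued duality map, generalized projection, strong convergence.

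**2020 Mathematics Subject Classification:** 47H05, 47J25, 90C25, 46B20.

## 1. Introduction

Let $T$ be a maximal monotone operator from a real Banach space $X$ to its dual $X^*$, and suppose that the inclusion

$$0\in Tx \tag{1.1}$$

has a nonempty solution set $S$. When $T$ is the subdifferential of a convex function, $S$ is the set of minimizers of that function.

In a Hilbert space, Rockafellar's proximal point algorithm (PPA) $x_{n+1}=(I+r_nT)^{-1}x_n$ converges weakly to a point of $S$ if $\inf_n r_n>0$ [11]. Güler [8] showed that it need not converge in norm. Solodov and Svaiter [13] obtained norm convergence by adding a projection step, and Kamimura and Takahashi [10] carried their method over to uniformly convex and uniformly smooth spaces. Chebbi, Altwaijry and Xu [4, Theorem 4.11] then treated uniformly convex spaces with no smoothness, assuming $r_n\to\infty$.

Our purpose is to give a short proof of this last theorem. We follow the usual outline for such projection methods, but we measure distances with one element of the duality map at a time. Whether such a distance tends to zero does not depend on the element chosen (Lemma 2.1), so the element may be changed from one line to the next.

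This removes several ingredients of the proof in [4]: the two norm inequalities of [14], the local uniform convexity of the distance function, an auxiliary projection of $x_n$, a special selection from the duality map, and a separate lemma passing from weak to strong convergence. No lemma of [4] is used, and the assumption $r_n\to\infty$ is relaxed to $\sup_n r_n=\infty$.

One point in the statement needs care. The algorithm of [4] projects onto sets $W_n\cap H_n$, and its projection is defined only for closed convex sets. Although $W_n$ is called a half-space there, neither it nor $W_n\cap H_n$ need be convex. We prove convergence whenever the algorithm is defined, and also for a variant that is always defined (Theorem 4.2). Example 4.4 shows that the theorem does not extend to minimization over nonconvex $W_n\cap H_n$.

## 2. Preliminaries

Throughout, $X$ is a real uniformly convex Banach space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence.

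**2.1. Uniform convexity and the duality map.** The space $X$ is reflexive and strictly convex. We use uniform convexity in its sequential form: if $\|a_n\|\to\rho$, $\|b_n\|\to\rho$ and $\|a_n+b_n\|\to2\rho$, then $a_n-b_n\to0$. The duality map

$$Jx=\{\xi\in X^*:\langle x,\xi\rangle=\|x\|^2=\|\xi\|^2\}$$

is the subdifferential of $\frac12\|\cdot\|^2$. Its values are nonempty, convex and weak* compact. Following Alber [1], up to a factor, we put

$$V(z,\alpha)=\tfrac12\|z\|^2-\langle z,\alpha\rangle+\tfrac12\|\alpha\|^2\ \ge\ \tfrac12(\|z\|-\|\alpha\|)^2 \tag{2.1}$$

for $z\in X$ and $\alpha\in X^*$. Expanding both sides verifies the three-point identity (cf. [5])

$$V(z,\alpha)=V(x,\alpha)+V(z,\xi)+\langle z-x,\xi-\alpha\rangle,\qquad \xi\in Jx. \tag{2.2}$$

The following lemma is a form of a known property of uniformly convex spaces; compare [10], [3] and [4, Proposition 4.2(v)]. We prove it from the definition.

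**Lemma 2.1.** *Let $\{x_n\}$ be bounded, let $\xi_n\in Jx_n$ be arbitrary, and let $\{z_n\}$ be any sequence in $X$. Then*

$$V(z_n,\xi_n)\to0\iff z_n-x_n\to0.$$

*Proof.* The implication $\Leftarrow$ follows from

$$V(z_n,\xi_n)=\tfrac12(\|z_n\|^2-\|x_n\|^2)-\langle z_n-x_n,\xi_n\rangle.$$

For $\Rightarrow$, it suffices to consider subsequences along which $\|x_n\|$ has a limit $\rho$. Then $\|z_n\|\to\rho$ and $\langle z_n,\xi_n\rangle\to\rho^2$ by (2.1). If $\rho=0$ we are done. Otherwise

$$\|x_n\|+\|z_n\|\ge\|x_n+z_n\|\ge\frac{\langle x_n+z_n,\xi_n\rangle}{\|x_n\|}\to2\rho,$$

and uniform convexity gives $z_n-x_n\to0$. □

**2.2. Generalized projections.** Fix $x_0\in X$ and define

$$f(z)=\max_{\alpha\in Jx_0}V(z,\alpha),\qquad A(z)=\{\alpha\in Jx_0:V(z,\alpha)=f(z)\}.$$

In the notation of [4], $f(z)=\psi(z,x_0)$ and $A(z)=J_z^*x_0$. Up to a constant, $f$ is the sum of $\frac12\|\cdot\|^2$ and the support function of $-Jx_0$. Hence $f$ is continuous, strictly convex and weakly lower semicontinuous, and it is coercive by (2.1). It therefore has a unique minimizer on each nonempty closed convex set $C$. This point is the generalized projection $Q_Cx_0$ of [4, Definition 4.3]. Since $f(x_0)=0$, we have $Q_Xx_0=x_0$.

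We need two textbook facts of convex analysis [15].

- If $h_1,h_2$ are continuous convex functions on $X$ and $x$ minimizes $h_1+h_2$ on a convex set $C$, then there are $\zeta_i\in\partial h_i(x)$ with $\langle z-x,\zeta_1+\zeta_2\rangle\ge0$ for all $z\in C$.
- If $K\subset X^*$ is nonempty, convex and weak* compact, then the subdifferential at $x$ of its support function is the set of maximizers of $\langle x,\cdot\rangle$ on $K$.

Applied to $f$, they say that for $x=Q_Cx_0$ there are $\xi\in Jx$ and $\alpha\in A(x)$ such that

$$\langle z-x,\xi-\alpha\rangle\ge0\qquad\text{for all }z\in C. \tag{2.3}$$

**2.3. Maximal monotone operators.** Let $T$ be maximal monotone. Then $S=T^{-1}0$ is closed and convex, and $J+rT$ maps onto $X^*$ for each $r>0$; see [12]. Moreover,

$$v_n\in Ty_n,\quad y_n\rightharpoonup p,\quad v_n\to0\quad\Longrightarrow\quad p\in S. \tag{2.4}$$

Indeed, for $b\in Ta$ the inequality $\langle a-y_n,b-v_n\rangle\ge0$ gives $\langle a-p,b\rangle\ge0$ in the limit, and maximality applies.

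## 3. Earlier strongly convergent modifications

The methods of [13, 10, 4], in their exact forms, can be written in a common notation. Let $r_n>0$. Given $x_n$, choose $\xi_n\in Jx_n$, and then $y_n\in X$ and $\eta_n\in Jy_n$ such that

$$v_n:=\frac{\xi_n-\eta_n}{r_n}\in Ty_n. \tag{3.1}$$

This is possible because $J+r_nT$ is onto. Define

$$\begin{aligned}
H_n&=\{z:\langle z-y_n,\eta_n-\xi_n\rangle\ge0\},\\
W_n&=\{z:\langle z-x_n,\xi-\alpha\rangle\ge0\ \text{ for some }\xi\in Jx_n,\ \alpha\in A(x_n)\},
\end{aligned} \tag{3.2}$$

and set

$$x_{n+1}=Q_{W_n\cap H_n}x_0. \tag{3.3}$$

These are the formulas (4.10)–(4.13) of [4].

**3.1. Modifications in smooth spaces.** If $X$ is smooth, then $J$ is single-valued and each of $W_n$, $H_n$ is a closed half-space or all of $X$. The Hilbert space case of the next theorem is due to Solodov and Svaiter [13].

**Theorem 3.1.** [10] *If $X$ is also uniformly smooth, $S\neq\emptyset$ and $\liminf_n r_n>0$, then the iterates (3.1)–(3.3) converge strongly to $Q_Sx_0$.*

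The construction goes back to Haugazeau [9]. Combettes [6] extended it to the minimization of convex functions in Banach spaces. Versions for Bregman distances of Legendre functions, which are differentiable on the interior of their domains, appear in [2] and [7]. The smooth counterparts of our estimates (4.2) and (4.4) are standard in this literature; see, for example, [7, Proposition 2.5].

**3.2. The modification of Chebbi, Altwaijry and Xu.** The following is the result to be proved.

**Theorem 3.2.** [4, Theorem 4.11] *If $X$ is uniformly convex, $S\ne\emptyset$ and $r_n\to\infty$, then a sequence generated by (3.1)–(3.3) converges strongly to $Q_Sx_0$.*

Without smoothness, $W_n$ is a union of half-spaces. By the definition of $Q_C$, formula (3.3) presupposes that $W_n\cap H_n$ is closed and convex, and Theorem 3.2 is understood accordingly. Example 4.4 shows why this is necessary.

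## 4. A short proof of strong convergence

**4.1. The iteration and its limit.** Assume $S\neq\emptyset$. We keep (3.1) and (3.2), and allow the more general step

$$x_{n+1}=Q_{C_n}x_0,\qquad C_n\text{ closed and convex},\quad S\subset C_n\subset W_n\cap H_n. \tag{4.1}$$

**Lemma 4.1.** *Suppose that $x_0,\dots,x_n$ have been obtained from (4.1). Then there is a set $W_n'\subset W_n$, which is a closed half-space or all of $X$, such that $S\subset W_n'\cap H_n$.*

*Proof.* For $z\in S$, monotonicity gives $\langle y_n-z,v_n\rangle\ge0$, so $z\in H_n$. With $C_{-1}=X$ we have $x_n=Q_{C_{n-1}}x_0$. Take $\xi,\alpha$ from (2.3) for this projection and put $W_n'=\{z:\langle z-x_n,\xi-\alpha\rangle\ge0\}$. Then $S\subset C_{n-1}\subset W_n'\subset W_n$. □

Thus $C_n=W_n\cap H_n$ is allowed in (4.1) whenever it is closed and convex. By induction, every sequence generated by (3.3) satisfies (4.1).

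The choice $C_n=W_n'\cap H_n$ is always allowed and requires no knowledge of $S$. It gives an algorithm that is defined in every uniformly convex space. The idea of forming a half-space from one subgradient in this way comes from outer approximation methods [6].

**Theorem 4.2.** *Let $X$ be a uniformly convex Banach space, let $T$ be maximal monotone with $S=T^{-1}0\neq\emptyset$, and let $r_n>0$ satisfy $\sup_nr_n=\infty$. Then every sequence generated by (3.1), (3.2) and (4.1) converges strongly to $Q_Sx_0$. In particular, Theorem 3.2 holds.*

*Proof.* Put $q=Q_Sx_0$. Since $q\in C_n$, we have $f(x_{n+1})\le f(q)$, so $\{x_n\}$ is bounded.

Let $z\in W_n$, with $\xi\in Jx_n$ and $\alpha\in A(x_n)$ as in (3.2). By (2.2),

$$0\le V(z,\xi)\le V(z,\alpha)-V(x_n,\alpha)\le f(z)-f(x_n). \tag{4.2}$$

Hence, by Lemma 2.1,

$$z_n\in W_n\ \text{ and }\ f(z_n)-f(x_n)\to0\quad\Longrightarrow\quad z_n-x_n\to0. \tag{4.3}$$

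As $x_{n+1}\in W_n$, (4.2) shows that $f(x_n)$ increases to a limit $\ell\le f(q)$. Then (4.3) gives $x_{n+1}-x_n\to0$.

As $x_{n+1}\in H_n$, the identity (2.2) with $(z,x,\xi,\alpha)=(x_{n+1},y_n,\eta_n,\xi_n)$ yields

$$V(y_n,\xi_n)\le V(x_{n+1},\xi_n). \tag{4.4}$$

The right side tends to $0$ by Lemma 2.1. By the same lemma, $y_n-x_n\to0$.

Choose a subsequence along which $r_n\to\infty$ and $x_n$ converges weakly, say to $p$. Along it, $y_n\rightharpoonup p$ and $\|v_n\|\le(\|x_n\|+\|y_n\|)/r_n\to0$. So $p\in S$ by (2.4), and

$$f(q)\le f(p)\le\ell\le f(q).$$

Thus the whole sequence $f(x_n)$ tends to $f(q)$. Since $q\in W_n$ for all $n$, (4.3) with $z_n=q$ gives $x_n\to q$. □

**Remark 4.3.** The assumption on $\{r_n\}$ served only to make $v_n\to0$ along a subsequence. If $X$ is uniformly smooth and $\liminf_nr_n>0$, this follows instead from $y_n-x_n\to0$ and the uniform continuity of $J$ on bounded sets. So the same proof gives Theorem 3.1.

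**4.2. Necessity of the hypotheses.** The two examples below play no part in the proof above. Both use $X=\mathbb R^3$, paired with itself by the dot product, with

$$\|z\|^2=(|s|+|t|)^2+s^2+u^2,\qquad z=(s,t,u).$$

If $\|\cdot\|^2$ is affine on a segment, then $s$ and $u$ are constant there, and hence so is $t$. Thus $X$ is strictly convex and, being finite-dimensional, uniformly convex. For $t>0$ and $m=|s|+t$, the set $Jz$ consists of the vectors

$$(m\sigma+s,\ m,\ u),$$

where $\sigma=\operatorname{sign}s$ if $s\ne0$, and $\sigma\in[-1,1]$ is arbitrary if $s=0$.

**Example 4.4.** *If (3.3) is extended to mean that $x_{n+1}$ minimizes $f$ on $W_n\cap H_n$, whether or not this set is convex, then the conclusion of Theorem 3.2 can fail, even when every minimizer is unique.*

Let $x_0=0$, so that $f=\frac12\|\cdot\|^2$ and $A(z)=\{0\}$. Write $g_n(z)=\langle z-y_n,\eta_n-\xi_n\rangle$, so that $H_n=\{g_n\ge0\}$. In the following table, $\xi_n\in Jx_n$ and $\eta_n\in Jy_n$.

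| $n$ | $r_n$ | $x_n$ | $\xi_n$ | $y_n$ | $\eta_n$ | $g_n(z)$ |
|---|---|---|---|---|---|---|
| $0$ | $1$ | $(0,0,0)$ | $(0,0,0)$ | $(0,2,0)$ | $(-2,2,0)$ | $-2s+2t-4$ |
| $1$ | $1$ | $(0,2,0)$ | $(0,2,0)$ | $(0,3,1)$ | $(2,3,1)$ | $2s+t+u-4$ |
| $2$ | $22$ | $(1,1,1)$ | $(3,2,1)$ | $(-1,2,5)$ | $(-4,3,5)$ | $-7s+t+4u-29$ |

Put $v_n=(\xi_n-\eta_n)/r_n$, $p=y_2$ and $w=(-1,1,\frac{21}{4})$. For $(i,j)=(0,1),(0,2),(1,2)$, the number

$$\langle y_i-y_j,v_i-v_j\rangle=\frac{g_i(y_j)}{r_i}+\frac{g_j(y_i)}{r_j}$$

equals $0,\frac{17}{22},0$, respectively. Also $\langle y_i-z,v_i\rangle=g_i(z)/r_i$, and $(g_0,g_1,g_2)$ equals $(2,1,0)$ at $p$ and $(0,\frac14,0)$ at $w$. Hence

$$\{(y_0,v_0),\ (y_1,v_1),\ (y_2,v_2),\ (p,0),\ (w,0)\}$$

is a monotone set. By Zorn's lemma it has a maximal monotone extension $T$.

We check that the table describes the iteration for $T$. By (2.2) and strict convexity, if $\xi\in Jx$ then $x$ is the unique point of least norm in $\{z:\langle z-x,\xi\rangle\ge0\}$.

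- We have $W_0=X$ and $H_0=\{z:\langle z-y_0,\eta_0\rangle\ge0\}$, so $x_1=y_0$.
- We have $W_1=\{|s|+t\ge2\}$. For $z\in W_1\cap H_1$, the point $z'=(|s|,t,u)$ has the same norm as $z$, and
$$\langle z'-(1,1,1),\xi_2\rangle=(|s|+t-2)+(2|s|+t+u-4)\ge0.$$
So $\|z\|\ge\|(1,1,1)\|$, with equality only if $z=(\pm1,1,1)$. Of these two points, exactly $(1,1,1)$ lies in $W_1\cap H_1$, and it is $x_2$.
- We have $W_2=\{3s+2t+u\ge6\}=\{z:\langle z-p,\xi_2\rangle\ge0\}$. Adding $g_2(z)\ge0$ gives $\langle z-p,\eta_2\rangle\ge0$ on $W_2\cap H_2$. This set contains $p$, so $x_3=p$.
- For $n\ge3$, take $r_n=n$, $y_n=p$ and $\xi_n=\eta_n=\eta_2$. Then $v_n=0\in Tp$, $H_n=X$ and $x_{n+1}=p$.

Thus $r_n\to\infty$ and $x_n\to p$. But $w\in S$ and $\|w\|^2=\frac{521}{16}<35=\|p\|^2$, so $p\neq Q_Sx_0$.

The set $W_1\cap H_1$ is not convex, since it contains $x_2$ and $w$ but not their midpoint. The proof in [4] also asks that $\xi_n$ minimize $\langle y_n,\cdot\rangle$ on $Jx_n$. The example meets this requirement, because $Jx_n$ is a singleton for $n\neq1$ and $\langle y_1,\cdot\rangle$ is constant on $Jx_1$.

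**Example 4.5.** *For every bounded sequence $\{r_n\}$ of positive numbers, the conclusion of Theorem 4.2 can fail.*

Suppose $r_n\le\rho$ for all $n$. Let $x_0=(0,2,0)$, and let $T$ be the maximal monotone operator $Tz=z-x_0+(1/\rho,0,0)$. Its only zero is different from $x_0$. If $x_n=x_0$, then

$$y_n=x_0,\qquad \xi_n=(r_n/\rho,2,0),\qquad \eta_n=(0,2,0)$$

satisfy (3.1). Here $W_n=X$ and $x_0\in H_n$, so (3.3) is defined and gives $x_{n+1}=x_0$. The sequence therefore stays at $x_0\notin S$.
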